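# Bayesian Linear Regression with Arbitrary Bounded Heteroskedasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the ordinary posterior of the normal linear regression model when the error variances are arbitrary numbers between two known positive bounds, so that they cannot be estimated consistently. We enlarge a base prior on the variance function by random coefficient terms. Suppose that the design is regular, the base prior obeys an entropy bound, and the errors are independent and symmetric, with bounded fourth moments and nondegenerate squares. Then credible intervals for linear combinations of the coefficients have exact asymptotic coverage, uniformly over the variances. They are asymptotically no longer than the intervals from any weighted least squares estimator whose weights the base prior supports. The number of regressors may grow almost as fast as $n^{1/5}$. In fixed dimension the enlargement preserves the adaptive contraction rate of a hierarchical Gaussian spline prior whose number of knots has a light enough tail. That spline prior alone undercovers, already with one regressor and normal errors. Asymmetric errors with exponential tails are handled by a randomized prior.

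**Keywords:** Bayesian linear regression, conditional heteroskedasticity, Bernstein–von Mises theorem, uniform coverage, random coefficients, adaptation, hierarchical Gaussian spline prior.

## 1 Introduction

In the model $Y=X'\beta_0+\varepsilon$, $E(\varepsilon|X)=0$, the standard errors of Eicker (1967) and White (1980) are valued because they ask nothing of the shape of the conditional variance. A Bayesian would rather use a normal likelihood with a prior on the variance function, which promises shorter intervals. This paper asks whether that can be done without losing the Eicker–White guarantee.

Existing theory justifies the posterior by showing that the optimal weights are learned. Norets (2015) proved an efficient Bernstein–von Mises theorem for the normal likelihood under smoothness conditions, allowing non-normal errors. Zhao (2015), our starting point, derived adaptive contraction rates for spline priors on the standard deviation. Jeong and Ghosal (2021) treated sparse coefficients with a smooth variance function. Chib et al. (2022) and Walker (2024) reached the bound of Chamberlain (1987) in general conditional moment models, under approximation or smoothness conditions.

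With a rough variance function or many regressors, the weights cannot be learned. A misspecified posterior then generally has the wrong spread (Kleijn and van der Vaart, 2012), and weights fitted by normal likelihood can be worse than no weights (Young and Shah, 2024). One group of remedies replaces the likelihood or the reported posterior summary (Müller, 2013; Frazier et al., 2023; Li and Rice, 2024). Another studies the least squares functional in a very flexible model and recovers its sandwich variance (Szpiro et al., 2010; Poirier, 2011), which forgoes the gain from weighting. Frequentist methods that combine weighting with robust standard errors include Cragg (1983), Romano and Wolf (2017) and Young and Shah (2024).

We show that the prior on the variance function can supply both properties, with the likelihood and Bayes' rule unchanged. Throughout, the variances lie between known bounds and the design is regular. The first three results below concern symmetric errors satisfying a moment and nondegeneracy condition.

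1. For every prior obeying an entropy bound, the posterior of $\beta$ is asymptotically a single normal law. No smoothness, consistency or unique pseudo-true variance is needed (Theorem 4.1).
2. After an explicit enlargement of the prior, coverage is asymptotically exact uniformly over the variances. The posterior covariance is also asymptotically below that of every weighted least squares estimator supported by the base prior. The dimension may grow polynomially (Theorem 4.2).
3. In fixed dimension, when the prior on the knots has a light enough tail, the enlarged spline prior keeps the adaptive rate of Zhao (2015) (Theorem 4.3). Without the enlargement it undercovers, already with one regressor (Theorem 4.4).
4. For errors with exponential tails, symmetry can be dropped by randomizing the prior, under a stronger bound on the size of the base prior (Theorem 4.5).

To our knowledge these are the first uniform coverage results for this posterior over unrestricted bounded variances.

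Several ideas are borrowed. Chesher (1984) observed that the information matrix equality is a score equation for parameter heterogeneity, which here is the model of Hildreth and Houck (1968). The principle that a fit which no simple update improves must be calibrated, and then competitive, comes from multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022). Our efficiency comparison is the covariance argument of Hausman (1978). That a random external field makes a Gibbs measure concentrate is known in statistical mechanics (Aizenman and Wehr, 1990; Chatterjee, 2015). Symmetry was used for semiparametric posteriors by Chae et al. (2019), and randomization against selection effects by Tian and Taylor (2018).

Section 2 sets out the model, Section 3 the priors and Section 4 the results. Section 5 concludes. Lemmas, proofs and quoted theorems are in the Appendix.

## 2 General model setup

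### 2.1 Notation

Fix $0<\underline v<\overline v<\infty$ and put $I=[\underline v,\overline v]$. The point of $I$ nearest to $y\in\mathbb R$ is $[y]$. A variance function is a measurable map $v:[0,1]^d\to I$, and we always write $w=1/v$. A function is identified with its vector of values at the design points when convenient.

For $y,z\in\mathbb R^n$ let $\langle y,z\rangle=\sum_i y_iz_i$ and $\|y\|_n^2=\langle y,y\rangle/n$. The Euclidean norm on $\mathbb R^d$ is $|\cdot|$, the operator norm is $\|\cdot\|$, and $N(\eta,\mathcal F,\|\cdot\|_\infty)$ is a covering number. The constant $C$ and the constants implied by $\lesssim$ do not depend on $n$, $d$ or the true variances.

### 2.2 The regression model

We observe
$$Y_i=x_i'\beta_0+\varepsilon_i,\qquad i=1,\dots,n,$$
where the $x_i\in[0,1]^d$ are nonrandom or conditioned upon, and $d$ may grow with $n$. The errors are independent and centered. Their variances $s_i=E\varepsilon_i^2$ are **arbitrary** elements of $I$. Fix $\kappa\ge1$.

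**(A1)** The matrix $\Sigma=n^{-1}\sum_i x_ix_i'$ has eigenvalues at least $1/\kappa$, and $\|(a'x)^2\|_n\le\kappa\|a'x\|_n^2$ for all $a\in\mathbb R^d$.

**(A2)** Each $\varepsilon_i$ is symmetric, $E\varepsilon_i^4\le\kappa$, and $P(|\varepsilon_i^2-y|\ge1/\kappa)\ge1/\kappa$ for all $y\in\mathbb R$.

**(A2′)** $E\exp(|\varepsilon_i|/\kappa)\le2$ for each $i$.

Normal errors satisfy both error conditions for large $\kappa$. For fixed $d$, the second part of (A1) follows from the first after increasing $\kappa$. For independent uniform covariates, (A1) holds with probability tending to one if $d^4=o(n)$. Indeed, the standardized sample moment tensors of orders two and four then have Frobenius error $O_P(d^2/\sqrt n)$.

The working model is $Y_i\sim N(x_i'\beta,v(x_i))$, with a prior $\Pi$ on $v$ and an independent flat prior on $\beta$. For fixed $d$ the flat prior may be replaced by a bounded density that is continuous and positive on an open set, provided $\beta_0$ stays in a compact subset of that set.

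Fix $p\in(0,1)$ and $z^*=\Phi^{-1}((1+p)/2)$. For $c\ne0$, let $\mathrm{CI}_n(c)$ be the equal-tailed credible interval of level $p$ for $c'\beta$. For $u\in I^n$, weighted least squares with weights $1/u_i$ has covariance
$$\Omega(u)=\Big(\sum_i\frac{x_ix_i'}{u_i}\Big)^{-1}\Big(\sum_i\frac{s_ix_ix_i'}{u_i^2}\Big)\Big(\sum_i\frac{x_ix_i'}{u_i}\Big)^{-1}.$$

Except in the contraction statement of Theorem 4.3, the design, the error laws, $\beta_0$ and $c$ may all change with $n$. The limits are therefore uniform over everything the assumptions allow.

## 3 A preliminary introduction to the priors

### 3.1 Base priors

We use two measures of the size of a prior.

**(A3)** $\Pi=(1-\delta_n)\Pi^*+\delta_n\Pi'$ for probability measures $\Pi^*,\Pi'$, where $n^{-1}\log\delta_n\to-\infty$. The measure $\Pi^*$ is carried by a set $\mathcal V_n$ with $\log N(r_n,\mathcal V_n,\|\cdot\|_\infty)\le nr_n^2$, and $nr_n^2\ge1$.

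**(A4)** There are sets $\mathcal B_n$ and numbers $D_n\ge1$ such that $n^{-1}\log\Pi_0(\mathcal B_n^c)\to-\infty$ and $\log N(\eta,\mathcal B_n,\|\cdot\|_\infty)\le D_n\log(n/\eta)$ for $0<\eta<1$.

A prior $\Pi_0$ satisfying (A4) satisfies (A3) with $r_n^2=2D_n\log n/n$. Neither condition refers to the true variances. We say that $\Pi_0$ *supports* a sequence $u_n\in I^n$ if
$$n^{-1}\log\Pi_0(\|v-u_n\|_n<\eta)\to0\quad\text{for every }\eta>0 .$$

A point mass at a constant satisfies (A4) with $D_n=1$ and supports the weights of ordinary least squares.

A second example is the hierarchical Gaussian spline prior of de Jonge and van Zanten (2012), as used by Zhao (2015). Fix $d$ and $q\ge2$. Let $B_j^K$ be the tensor-product B-splines of order $q$ with $K$ equal subintervals in each coordinate, and let $S_K$ be their span. With $\Psi$ the logistic or normal distribution function, put
$$v=\Lambda\Big(\sum_jZ_jB_j^{\tilde K}\Big),\qquad\Lambda(y)=\big\{\underline v^{1/2}+(\overline v^{1/2}-\underline v^{1/2})\Psi(y)\big\}^2 .$$
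Here the $Z_j$ are independent standard normal, and $\tilde K$ is independent of them with
$$C_1e^{-\mu_1K^d\log^tK}\le P(\tilde K=K)\le C_2e^{-\mu_2K^d\log^tK}\tag{1}$$
for positive constants $C_1,C_2,\mu_1,\mu_2,t$. Restricting to $\tilde K^d\le n\log\log n/\log^tn$ and $|Z_j|\le n$ gives (A4) with
$$D_n\lesssim n\log\log n/\log^tn.\tag{2}$$
This prior charges every uniform ball around a continuous variance function, so it supports each such function.

### 3.2 The random coefficient closure

A *move* replaces $v$ by
$$v^+(x)=\Big[v(x)+\frac{v(x)}{u(x)}(a'x)(b'x)\Big].\tag{3}$$
Here $a,b$ are independent $N(0,I_d)$ vectors. With probability $1/2$ we take $u=v$, and otherwise $u$ is a fresh draw from $\Pi_0$. When $u=v$ and $a=b$, the added term is the variance contributed by a random coefficient with covariance $aa'$.

The **closure** of $\Pi_0$ is the law obtained by drawing $v$ from $\Pi_0$ and applying $T$ independent moves, where $T$ is independent of everything else and
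$$P(T=k)=\pi_k\propto\exp(-e^{\sqrt k}),\qquad k=0,1,\dots$$
For fixed $d$ and fixed $\Pi_0$, it depends on neither the sample size nor the design.

Let $k_n=\lceil\log^2(n\log\log n)\rceil$. Call a realization *regular* if $T\le k_n$, all its draws from $\Pi_0$ lie in $\mathcal B_n$, and all its vectors $a,b$ have norm at most $n$. For the closure, $\Pi^*$ denotes the conditional law given regularity. Lemma A.1 shows that (A3) then holds with
$$r_n^2=C(D_n+d)\log^4n/n.\tag{4}$$

## 4 Uniform coverage results

### 4.1 A normal limit without consistency

Let $\bar w$ be the posterior mean of $w$ under $\Pi^*$, given $\beta=\beta_0$. Put $\bar v=1/\bar w$ and
$$V=\Big(\sum_i\bar w_ix_ix_i'\Big)^{-1},\qquad\hat\beta=V\sum_i\bar w_ix_iY_i.\tag{5}$$

**Theorem 4.1** *Assume (A1), (A2) and (A3), with $d^2r_n\log n\to0$. Then*
$$\big\|\Pi(\beta\in\cdot\,|\,Y)-N(\hat\beta,V)\big\|_{TV}\to0\quad\text{in probability}.\tag{6}$$
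*The interval $\mathrm{CI}_n(c)$ has length $2z^*(c'Vc)^{1/2}(1+o_P(1))$, and*
$$P\big(c'\beta_0\in\mathrm{CI}_n(c)\big)=E\Big\{2\Phi\Big(z^*\sqrt{\frac{c'Vc}{c'\Omega(\bar v)c}}\Big)-1\Big\}+o(1).\tag{7}$$

The vector $\bar v$ may be far from $s$ and need not converge. Coverage depends only on how $V$ compares with the sandwich matrix $\Omega(\bar v)$.

### 4.2 The closed prior

The following is the main result.

**Theorem 4.2** *Assume (A1) and (A2). Let $\Pi$ be the closure of a prior $\Pi_0$ satisfying (A4), and suppose that*
$$d^4(D_n+d)\log^6n=o(n).$$
*Then the conclusions of Theorem 4.1 hold, together with the following.*

*(i) Coverage is uniformly exact:*
$$\sup\big|P\big(c'\beta_0\in\mathrm{CI}_n(c)\big)-p\big|\to0,$$
*where the supremum is over $c\neq0$, $\beta_0$, all $s\in I^n$, and all designs and error laws satisfying (A1) and (A2).*

*(ii) For every sequence $u_n$ supported by $\Pi_0$,*
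$$\sup_{c\ne0}\frac{c'Vc}{c'\Omega(u_n)c}\le1+o_P(1).$$

Take $\Pi_0$ to be a point mass at a constant. Whenever $d^5\log^6n=o(n)$, the credible intervals are then uniformly valid and asymptotically no longer than least squares intervals computed with the true sandwich variance. If $\Pi_0$ supports $s$ itself, part (ii) gives the generalized least squares variance.

The proof rests on a simple fact. If $V$ differs from $\Omega(\bar v)$, or a supported competitor does better, some move raises the log likelihood by order $n$. That move costs only $o(n)$ in log prior mass.

### 4.3 Hierarchical Gaussian spline prior

**Theorem 4.3** *Fix $d$, and let $\Pi$ be the closure of the spline prior with $t>6$. Under (A1) and (A2), the conclusions of Theorem 4.2 hold, and part (ii) applies to every continuous variance function $u$.*

*Moreover, let the covariates be i.i.d. and the errors conditionally normal with variance $\Lambda(f_0(x))$, where $f_0\in C^\alpha([0,1]^d)$ and $0<\alpha<q$. Let the prior of $\beta$ have a positive continuous density on a closed cube with $\beta_0$ in its interior. Then the posterior contracts in Hellinger distance at the rate*
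$$\epsilon_n=(n/\log^tn)^{-\alpha/(2\alpha+d)}.$$

This is the rate in Theorem 4.1 of Zhao (2015) for the same $t$, although its logarithmic factor is larger than for $t=1$. One fixed prior is thus rate-adaptive when the variance is smooth, and gives valid intervals whether or not it is smooth.

Adaptation alone does not give validity. To see why, define
$$\mathrm{KL}(s,v)=\frac1{2n}\sum_i\Big(\frac{s_i}{v_i}-1-\log\frac{s_i}{v_i}\Big),\qquad F_n(s)=-\frac1n\log\int e^{-n\mathrm{KL}(s,v)}\,d\Pi(v).$$
Thus $F_n(s)$ measures how costly it is for the prior to explain the variances $s$. Let $P_s$ refer to normal errors with these variances.

**Theorem 4.4** *Let $d=1$, and consider the property*
$$\liminf_n\inf_{s\in I^n}P_s\big(\beta_0\in\mathrm{CI}_n(1)\big)\ge p.\tag{8}$$

*(i) Assume (A1) and (A3), with $r_n\log n\to0$. If (8) holds for some $p$, then for every $\theta>0$ and every sequence $s$ with $s,\ s+\theta x^2\in I^n$,*
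$$\limsup_n\{F_n(s+\theta x^2)-F_n(s)\}\le0 .$$

*(ii) Let $x_i=i/n$ and let $\Pi$ be the spline prior itself, with $t>3$. Then (8) fails for every $p\in(0,1)$.*

In this setting, uniform validity requires that making the coefficient random never raises the limiting cost of a variance pattern. The spline prior violates this requirement at rapidly oscillating variances.

### 4.4 Asymmetric errors

With skewed errors, the squares that determine the weights are correlated with the score for $\beta$. We weaken this dependence by randomization. Let $\Pi^*$ be as in Section 3.2, draw $\zeta\sim N(0,I_n)$ independently of the data, and define
$$d\Pi^\zeta(v)\propto\exp\{\tau\langle\zeta,w\rangle\}\,d\Pi^*(v),\qquad\tau=(d\sqrt n\log^5n)^{1/2}.$$
This prior depends on $n$ and on the design, but not on the responses.

**Theorem 4.5** *Assume (A1), (A2′) and (A4), with $d(D_n+d)\log^9n=o(\sqrt n)$. Under $\Pi^\zeta$, the conclusions of Theorem 4.2 hold with (A2′) in place of (A2), for weights $\bar w$ in (5) that are independent of the errors. Probabilities include the draw of $\zeta$, and the coverage conditional on $\zeta$ also tends to $p$ in probability.*

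## 5 Conclusions

Under the conditions above, valid Bayesian inference on regression coefficients does not require learning the variance function. Closing the prior under the moves (3) makes the posterior covariance agree with the sandwich covariance. It also makes the posterior asymptotically at least as precise as every supported weighting.

The results are asymptotic and use known bounds on the variances. We do not claim that the growth conditions on $d$ or the logarithmic powers are optimal, and we have not studied posterior sampling. We do not know whether a nonrandomized prior can achieve the conclusions of Theorem 4.5 with polynomially many regressors.

## A Useful lemmas

**Lemma A.1** *Under (A4), with $d\le n$, the closure satisfies (A3) with (4).*

**Proof.** We have $P(T\ge k_n)\lesssim\exp(-\frac12n\log\log n)$ and $P(|a|>n)\le2^{d/2}e^{-n^2/4}$. A union bound shows that the probability $\delta_n$ of irregularity satisfies $n^{-1}\log\delta_n\to-\infty$.

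For real $m$, the map $y\mapsto[y+m]$ is 1-Lipschitz. The map $y\mapsto[my]$ is $(\overline v/\underline v)$-Lipschitz on $I$, because it is constant unless $0\le m\le\overline v/\underline v$. Hence a move is $(\overline v/\underline v)$-Lipschitz in $v$. A regular move is also $Cn^3$-Lipschitz in $a$, $b$ and a freshly drawn $u$.

Take two regular realizations with the same $T$ and the same types of move, whose ingredients differ by at most $\eta$. Their outputs differ uniformly by at most $Cn^3(k_n+1)(\overline v/\underline v)^{k_n}\eta$. This equals $1/n$ for some $\eta$ with $\log(1/\eta)\lesssim\log^2n$. Covering every ingredient at this scale gives
$$\log N(1/n,\mathcal V_n,\|\cdot\|_\infty)\lesssim k_n(D_n+d)\log^2n\lesssim(D_n+d)\log^4n.\qquad\square$$

From now on we write $r=r_n$, and suprema over $w$ run over $1/w\in\mathcal V_n$.

**Lemma A.2** *Assume (A3). If the $U_i$ are independent and centered with $EU_i^2\le1$, then*
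$$E\sup_w|\langle U,w\rangle|+E\sup_{w,w'}|\langle U,ww'\rangle|\lesssim nr,$$
*where $ww'$ is the coordinatewise product.*

**Proof.** Both classes are uniformly bounded and have $Cr$-nets with at most $e^{2nr^2}$ points. Passing to the net costs at most $CrE\sum|U_i|\lesssim nr$. By symmetrization and Hoeffding's inequality, the expected maximum over the net is at most $C(nr^2)^{1/2}E(\sum U_i^2)^{1/2}\lesssim nr$. $\square$

We treat two cases together, always under (A1).

- **Case S** (Theorems 4.1–4.4). Put $g_i=-\varepsilon_i^2/2$, $z^{(0)}=0$, $\gamma=r$ and $L=1$.
- **Case R** (Theorem 4.5). Put $g_i=\tau\zeta_i-s_i/2$, $z_i^{(0)}=(s_i-\varepsilon_i^2)/2$, $\gamma=r\log^4n/\tau$ and $L=\sqrt n/d$.

In Case R, (4) and the growth condition give $Ld^2\gamma\log n=\tau r\to0$, and hence $\gamma\ge r^2$ eventually. So in both cases, for large $n$,
$$L\ge1,\qquad\gamma\ge1/n,\qquad Ld^2\gamma\log n\to0.\tag{9}$$

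Define
$$\phi(y)=\log\int e^{\langle y,w\rangle}\prod_iw_i^{1/2}\,d\Pi^*,\qquad d\nu=e^{\langle g,w\rangle-\phi(g)}\prod_iw_i^{1/2}\,d\Pi^*,\qquad\bar w=\nabla\phi(g)=\int w\,d\nu .$$
In Case S this is the $\bar w$ of Section 4.1. The function
$$H(z)=\phi(g+z)-\phi(g)-\langle z,\bar w\rangle=\log\int e^{\langle z,w-\bar w\rangle}d\nu$$
is convex, nonnegative and zero at the origin.

Put $R(v)=n^{-1}\sum_i(\log v_i+s_i/v_i)$ and $U=g+s/2$. By Lemma A.2,
$$d\nu\propto e^{-nR(v)/2+\langle U,w\rangle}d\Pi^*,\qquad E\sup_w|\langle U,w\rangle|=o(n).\tag{10}$$
The expectation is $O(nr)$ in Case S and $O(\tau nr)$ in Case R.

The next lemma shows that $\nu$ is insensitive to small centered perturbations of $g$. Let $\xi_i$ be independent uniform signs, independent of everything else.

**Lemma A.3** *Let $\lambda\in\mathbb R$ and $j\le d$. If $z_i=\lambda x_{ij}\varepsilon_i/\sqrt n$ for all $i$, or $z_i=\lambda\xi_i/\sqrt n$ for all $i$, then $EH(z)\lesssim\gamma\lambda^2$. In Case R, also $EH(3z^{(0)})\lesssim n\gamma$.*

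**Proof.** *Case S.* Put $\theta=|\lambda|/\sqrt n$ and let $\theta_0$ be a small constant. If $\theta\ge\theta_0$, the claim follows from $H(z)\le2\sup_w|\langle z,w\rangle|$ and Lemma A.2. Suppose that $\theta<\theta_0$.

The pairs $(g_i,z_i)$ are independent. Given $e_i=|\varepsilon_i|$, the variable $z_i$ equals $\pm a_i$ with equal probabilities, where $0\le a_i\le\theta(1+e_i)$. In particular $E\langle z,\bar w\rangle=0$. With $G=g+z$, convexity gives
$$EH(z)\le E\langle z,\nabla\phi(G)\rangle.\tag{11}$$

Fix $i$, condition on the other pairs, and drop the index. Let $f$ be $\partial_i\phi$ as a function of coordinate $i$. We claim that
$$E\,zf(G)\lesssim\theta^2\operatorname{Cov}(G,f(G)).\tag{12}$$

The derivatives $f'$ and $f''$ are the variance and third central moment of $w_i$ under a tilted measure. Thus $f'\ge0$ and $|f''|\le f'/\underline v$, so that $f'(y')\le f'(y)e^{|y-y'|/\underline v}$ for all $y,y'$. In particular
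$$|f(y)-f(y')|\gtrsim f'(y)\min(1,|y-y'|).$$

Let $G'$ be an independent copy of $G$. For small $\theta_0$, (A2) and $Ez^2\lesssim\theta^2$ give $P(|G'-y|\ge1/(4\kappa))\ge1/(2\kappa)$ for all $y$. Since also $E|G'|\lesssim1$, there is $c_0>0$ such that $P(|G'-y|\ge c_0(1+|y|))\ge c_0$ for all $y$. Therefore
$$2\operatorname{Cov}(G,f(G))=E|G-G'|\,|f(G)-f(G')|\gtrsim E\{f'(G)(1+|G|)\}.\tag{13}$$

Now $Ezf(G)=\frac12E(a\delta)$, where $\delta=f(g+a)-f(g-a)\ge0$. On $\{a\le1\}$ we have $1+e^2\lesssim1+|G|$, so
$$a\delta\lesssim a^2f'(G)\lesssim\theta^2(1+|G|)f'(G).$$
This part is controlled by (13).

On $\{a>1\}$ we have $e>1/\theta_0-1$. For small $\theta_0$ this implies $a\le2\theta e\le e^2/4$ and $P(G'\ge-e^2/4\mid e)\ge1/2$. If $G=g-a$ and $G'\ge-e^2/4$, then $G'\ge g+a$ and $G'-G\ge e^2/4$. The equality in (13) thus gives
$$\operatorname{Cov}(G,f(G))\gtrsim E(e^2\delta1_{a>1}).$$
As $a\le a^2\le4\theta^2e^2$ on this event, (12) follows.

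Sum (12) over $i$. Since $\nabla\phi(G)$ is an average of vectors $w$, (11) and Lemma A.2 yield
$$EH(z)\lesssim\theta^2E\langle G-EG,\nabla\phi(G)\rangle\lesssim\theta^2nr=\gamma\lambda^2 .$$

*Case R.* Let $z$ have independent centered coordinates and be independent of $\zeta$. Take independent copies $z'$ and $\zeta'$, and put $b=\sqrt{\pi/2}\max_i|z_i-z_i'|$. By Jensen's inequality, $E\phi(g+z)$ does not decrease when we successively replace $z_i$ by
$$z_i-z_i',\qquad\sqrt{\pi/2}\,|z_i-z_i'|\,\zeta_i',\qquad b\zeta_i' .$$
The second replacement uses symmetry and $E(\zeta_i'\mid\operatorname{sign}\zeta_i')=\sqrt{2/\pi}\operatorname{sign}\zeta_i'$. The third adds conditionally independent centered normal variables. Hence
$$E\phi(g+z)\le E\phi\big(\sqrt{\tau^2+b^2}\,\zeta-s/2\big)\le E\phi(g)+\frac{Eb^2}{2\tau}E\sup_w|\langle\zeta,w\rangle| .$$
Since $E\langle z,\bar w\rangle=0$, we obtain $EH(z)\lesssim(nr/\tau)E\max_iz_i^2$. All the claims follow because (A2′) gives $E\max_i\varepsilon_i^4\lesssim\log^4n$. $\square$

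Put $\tilde x_i=\Sigma^{-1/2}x_i$. For $h\in\mathbb R^d$ and $\lambda\ge0$ let
$$z_i^{(1)}(h)=\frac{\varepsilon_i\tilde x_i'h}{\sqrt n},\qquad z_i^{(2)}(h)=-\frac{(\tilde x_i'h)^2}{2n},\qquad\chi(\lambda)=\log\int e^{\lambda\|w-\bar w\|_n}d\nu .$$

**Lemma A.4** *(i) $E\chi(\lambda)\lesssim\lambda\sqrt\gamma+\lambda^2\gamma$. In particular, $E\int\|w-\bar w\|_n\,d\nu\lesssim\sqrt\gamma$.*

*(ii) There is a random variable $\Gamma$ with $E\Gamma\lesssim d\gamma\log n$ such that $H(z^{(1)}(h))\le\Gamma(1+|h|^2)$ for all $h$.*

**Proof.** (i) Let $z=2\lambda\xi/\sqrt n$. Khintchine's inequality gives $E_\xi|\langle z,w-\bar w\rangle|\ge\lambda\|w-\bar w\|_n$. By convexity of $f\mapsto\log\int e^fd\nu$,
$$\chi(\lambda)\le E_\xi\log\int e^{|\langle z,w-\bar w\rangle|}d\nu\le\log2+E_\xi\{H(z)+H(-z)\}.$$
So $E\chi(\lambda)\le\log2+C\gamma\lambda^2$. This proves the bound for $\lambda\ge\gamma^{-1/2}$. For smaller $\lambda$, use the convexity of $\chi$ and $\chi(0)=0$. The last assertion is Jensen's inequality at $\lambda=\gamma^{-1/2}$.

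(ii) Let $\psi_j(\lambda)=H((\lambda x_{ij}\varepsilon_i/\sqrt n)_i)$ and $\Gamma_j=\gamma+\sup_{|\lambda|\ge1}\psi_j(\lambda)/\lambda^2$. On each half-line $\psi_j$ is nondecreasing in $|\lambda|$. Hence $\psi_j(\lambda)\le\Gamma_j(1+\lambda^2)$ for all $\lambda$.

The supremum over $1\le|\lambda|\le n^2$ is at most four times a sum of $O(\log n)$ terms $\psi_j(\pm2^m)/4^m$. For $|\lambda|>n^2$ the ratio is at most $Cn^{-5/2}\sum|\varepsilon_i|$. Lemma A.3 and (9) give $E\Gamma_j\lesssim\gamma\log n$.

Put $\Gamma_+=\sum_j\Gamma_j$, $\theta_j=\Gamma_j/\Gamma_+$ and $(\lambda_j)=\Sigma^{-1/2}h$. By convexity,
$$H(z^{(1)}(h))\le\sum_j\theta_j\psi_j(\lambda_j/\theta_j)\le\Gamma_+\Big(1+\sum_j\lambda_j^2\Big).$$
Take $\Gamma=\kappa\Gamma_+$. $\square$

The next lemma is the only place where the form of the moves affects the limit. For $u,v\in I^n$ define
$$\Delta(v,u)=\frac1n\sum_i\frac{s_i-v_i}{v_iu_i}\tilde x_i\tilde x_i' .$$
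By (A1) and the Cauchy–Schwarz inequality, $\|\Delta(v,u)\|\lesssim1$ and
$$\|\Delta(v,u)-\Delta(v',u')\|\lesssim\|v-v'\|_n+\|u-u'\|_n.\tag{14}$$

**Lemma A.5** *Under the assumptions of Theorem 4.2 or 4.5, let $\Pi_0$ support $u_n$. Then $\|\Delta(\bar v,\bar v)\|+\|\Delta(\bar v,u_n)\|\to0$ in probability.*

**Proof.** Extend $y\mapsto\log y+s_i/y$ from $I$ to $\mathbb R$ by its tangent lines at the endpoints. The extension has a Lipschitz derivative. Because $s_i\in I$, its value at $[y]$ is at most its value at $y$. With $\tilde a=\Sigma^{1/2}a$ and $\tilde b=\Sigma^{1/2}b$, Taylor's formula and (A1) therefore give, for the move (3),
$$R(v^+)\le R(v)-\tilde a'\Delta(v,u)\tilde b+C_0|\tilde a|^2|\tilde b|^2.\tag{15}$$

Fix $\eta>0$. Call $v$ *bad* if $\|\Delta(v,v)\|>\eta$ or $\|\Delta(v,u_n)\|>\eta$. For bad $v$, choose a unit vector $e$ and a sign such that $\pm e'\Delta e>\eta$ for the offending matrix. The choice $\tilde a=e$, $\tilde b=\pm\eta e/(2C_0)$, with $u=v$ or $u=u_n$ as appropriate, lowers $R$ by at least $\eta^2/(4C_0)$.

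By (14) and (15), the decrease remains at least $c_1=\eta^2/(8C_0)$ if $\tilde a$, $\tilde b$ and $u$ are perturbed by less than some $\eta'>0$. This $\eta'$ does not depend on $v$, $n$ or $d$.

The eigenvalues of $\Sigma$ lie in $[1/\kappa,d]$. So the permitted values of $a$, and of $b$, contain a ball of radius $\eta'/\sqrt d$ with bounded center. Such a ball has normal probability at least $\exp(-C_\eta d\log(2d))=e^{-o(n)}$. Also $\Pi_0(u\in\mathcal B_n,\ \|u-u_n\|_n<\eta')=e^{-o(n)}$, by the support condition and (A4). Thus, uniformly over bad $v$, with probability $e^{-o(n)}$ the next move is regular and lowers $R$ by at least $c_1$.

Let $Z_k=E(e^{-nR(v)/2}1_{\rm regular}\mid T=k)$ under the closure. Let $Z_k^{\rm bad}$ be the same expectation restricted to bad $v$. We have shown that
$$Z_{k+1}\ge e^{nc_1/2-o(n)}Z_k^{\rm bad},\qquad k<k_n .$$
Moreover,
$$\max_{k<k_n}\log(\pi_k/\pi_{k+1})\lesssim e^{\sqrt{k_n}}/\sqrt{k_n}\lesssim n\log\log n/\log n=o(n).$$
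Finally $\pi_{k_n}Z_{k_n}\le e^{-n}\pi_0Z_0$ for large $n$, since $R$ is bounded and $n^{-1}\log\pi_{k_n}\to-\infty$. Consequently, for some $c_2>0$ and all large $n$,
$$\sum_{k\le k_n}\pi_kZ_k^{\rm bad}\le e^{-c_2n}\sum_{k\le k_n}\pi_kZ_k .$$

By (10), $\nu({\rm bad})\le\exp(-c_2n+2\sup_w|\langle U,w\rangle|)\to0$ in probability. By Lemma A.4(i), with probability tending to one there is then a $v$ that is not bad and has $\|v-\bar v\|_n\le\eta$. Apply (14) and let $\eta\downarrow0$. $\square$

For the last lemma let $d=1$ and $x_i=i/n$. Put $\mathcal E(y)=\sum_{j\in\mathbb Z}(-1)^jN_q(y-j)$, where $N_q$ is the cardinal B-spline of order $q$ with integer knots. Then $|\mathcal E|\le1$ and $\mathcal E(y+1)=-\mathcal E(y)$. Fix $0<\theta<\overline v-\Lambda(1)$.

**Lemma A.6** *For each integer $A\ge1$ there is $e_0>0$ with the following property. If the integers $K_n$ satisfy $K_n\to\infty$ and $K_n=o(n)$, then for large $n$*
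$$\inf_{K\le AK_n}\inf_{W\in S_K}\|\Lambda(\mathcal E(K_nx))+\theta x^2-\Lambda(W)\|_n^2\ge e_0 .$$

**Proof.** Let $Q_0$ be the polynomial equal to $\mathcal E$ on $[0,1]$. It is nonconstant: otherwise continuity and antiperiodicity would give $\mathcal E=0$, contrary to the linear independence of B-splines.

Put $l=1/(A+2)$. Consider the mean of $\{\Lambda(Q_0)+a-\Lambda(Q)\}^2$ over the points of an equally spaced grid in a subinterval of $[0,1]$ of length $l$. We claim that for all sufficiently fine grids this mean is at least some $e_1>0$, uniformly over the subinterval, $a\in[\theta/4,\theta]$ and polynomials $Q$ of degree less than $q$.

If not, take a sequence along which the mean and the mesh tend to zero. The values of $\Lambda(Q_0)+a$ lie in a compact subset of $(\underline v,\overline v)$. So $Q$ is uniformly bounded at half of the grid points or more. Among these are $q$ points separated by at least $l/(4q)$, and Lagrange interpolation bounds the coefficients of $Q$.

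A subsequential limit then satisfies $\Lambda(Q_0)+a=\Lambda(Q)$ on an interval, and hence on $\mathbb R$ by analyticity. Both polynomials are nonconstant. Letting the argument tend to infinity gives $a\in\{0,\pm(\overline v-\underline v)\}$, a contradiction. This proves the claim.

About $K_n/4$ intervals $[2j/K_n,(2j+1)/K_n]$ lie in $[1/2,1]$. Each contains at most $A+1$ knots of $W$, so $W$ is a polynomial on a subinterval of length $l/K_n$. There $\theta x^2$ is within $2\theta/K_n$ of a constant in $[\theta/4,\theta]$. In the variable $y=K_nx-2j$ the design has mesh $K_n/n\to0$. These subintervals hold a fraction $l/4+o(1)$ of the design points, so $e_0=le_1/8$ works. $\square$

## B Proof of Theorems

### B.1 Proof of Theorem 4.1

We prove (6) and (7) in both Cases S and R.

*Step 1: reduction to $\Pi^*$.* This step is needed only in Case S. The likelihood integrated over $\beta$ is proportional to
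$$\prod_iw_i^{1/2}\,\det\Big(\sum_iw_ix_ix_i'\Big)^{-1/2}\exp\Big\{-\frac12\min_b\sum_iw_i(\varepsilon_i-x_i'b)^2\Big\}.$$
Its values at any two variance functions differ by a factor of at most $\exp\{C(n+\sum\varepsilon_i^2)\}=e^{O_P(n)}$. The posterior weight of $\Pi'$ therefore tends to zero in probability.

*Step 2: expansion of the marginal likelihood.* Let $h=\sqrt n\,\Sigma^{1/2}(\beta-\beta_0)$ and
$$S=n^{-1/2}\sum_i\bar w_i\varepsilon_i\tilde x_i,\qquad J=n^{-1}\sum_i\bar w_i\tilde x_i\tilde x_i' .$$
The eigenvalues of $J$ lie in $[1/\overline v,1/\underline v]$. Given $g$, the errors are independent and centered, so $E|S|^2\lesssim d$.

The posterior density of $h$ is proportional to $e^{\ell(h)}$, where
$$\ell(h)=\phi(g+z^{(0)}+z^{(1)}+z^{(2)})-\phi(g+z^{(0)})=h'S-\tfrac12h'Jh+\rho(h),$$
$$\rho(h)=H(z^{(0)}+z^{(1)}+z^{(2)})-H(z^{(0)}).$$
Since $H$ is convex and nonnegative and $L\ge1$, every $z$ satisfies
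$$|H(z^{(0)}+z)-H(z^{(0)})|\le L^{-1}\max_\pm H(z^{(0)}\pm Lz).$$
By (A1), $|\langle z^{(2)},w-\bar w\rangle|\le\frac12\kappa|h|^2\|w-\bar w\|_n$. Using convexity once more and Lemma A.4(ii), we get
$$|\rho(h)|\le\frac{H(3z^{(0)})}{3L}+3L\Gamma(1+|h|^2)+\frac{\chi(2\kappa L|h|^2)}{3L}.\tag{16}$$
In Case R the first term has mean $O(n\gamma/L)=O(Ld^2\gamma)$, and in Case S it vanishes. Hence for fixed $M\ge1$, by (9),
$$E\sup_{|h|\le M\sqrt d}|\rho(h)|\le C_M\big(Ld^2\gamma\log n+d\sqrt\gamma\big)\to0.\tag{17}$$

*Step 3: tails.* For every $w$ we have $\langle z^{(2)},w\rangle\le-|h|^2/(2\overline v)$. Apply this inside $\phi$, and then repeat the argument for (16) without $z^{(2)}$. Uniformly in $h$,
$$\ell(h)\le h'S-|h|^2/(2\overline v)+o_P(1)(1+|h|^2).$$

Put $m(h)=\exp(h'S-h'Jh/2)$. With probability at least $1-C/M^2-o(1)$ we have $|S|\le M\sqrt d/(8\overline v)$, and both $e^{\ell(h)}$ and $m(h)$ are at most $e^{-|h|^2/(4\overline v)}$ for $|h|>M\sqrt d$. Their integrals over this region are then at most $e^{-M^2d/(8\overline v)}(8\pi\overline v)^{d/2}$. On the other hand, $\int m\ge(2\pi\underline v)^{d/2}$. Together with (17), on that event
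$$\frac{\int|e^\ell-m|}{\int m}\le o_P(1)+2\exp\{-d(M^2/(8\overline v)-C)\}.$$
Letting $M\to\infty$ shows that the posterior of $h$ approaches $N(J^{-1}S,J^{-1})$ in total variation. This is (6).

For fixed $d$, a proper prior as in Section 2.2 multiplies this posterior by a bounded function. That function is asymptotically a positive constant on shrinking neighborhoods of $\beta_0$, so (6) is unchanged.

*Step 4: coverage.* By (6), the endpoints of $\mathrm{CI}_n(c)$ are $c'\hat\beta\pm(z^*+o_P(1))(c'Vc)^{1/2}$. Let $B=n^{-1}\sum_i\bar w_i^2s_i\tilde x_i\tilde x_i'$, whose eigenvalues are bounded away from zero and infinity. Let $a$ be the unit vector in the direction $J^{-1}\Sigma^{-1/2}c$. Both are functions of $g$, and
$$\frac{c'(\hat\beta-\beta_0)}{(c'Vc)^{1/2}}=\frac{a'S}{(a'Ja)^{1/2}},\qquad\frac{c'Vc}{c'\Omega(\bar v)c}=\frac{a'Ja}{a'Ba}.\tag{18}$$
It suffices to show that the conditional distribution function of $a'S/(a'Ba)^{1/2}$ given $g$ tends uniformly to $\Phi$ in probability.

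In Case R the errors are independent of $g$. The Berry–Esseen bound is $Cn^{-3/2}\sum|a'\tilde x_i|^3\lesssim n^{-1/2}$, by (A1).

In Case S, given $g$, the variable $a'S$ is a weighted sum of independent signs. Its variance is $a'\hat Ba$, where $\hat B$ is $B$ with $\varepsilon_i^2$ in place of $s_i$. Since $\bar w_i^2=\iint w_iw_i'\,d\nu\,d\nu$, Lemma A.2 gives
$$E\|\hat B-B\|\le\kappa\sum_{j,k}E\Big|n^{-1}\sum_i(\varepsilon_i^2-s_i)x_{ij}x_{ik}\bar w_i^2\Big|\lesssim d^2r\to0 .$$
The largest weight is at most $C\max_i|\varepsilon_i|\sqrt{d/n}=O_P(d^{1/2}n^{-1/4})$. This tends to zero, because $d^2r\to0$ and $r\ge n^{-1/2}$. The Berry–Esseen theorem applies again, and (7) follows. $\square$

### B.2 Proof of Theorems 4.2 and 4.5

By (4), the growth conditions imply (9), so Section B.1 applies. Note that $B-J=\Delta(\bar v,\bar v)$. By Lemma A.5 the variance ratio in (18) tends to one in probability. Thus coverage tends to $p$, both unconditionally and in probability conditionally on $g$. This holds along every admissible sequence, which proves (i).

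For (ii), write $u=u_n$ and
$$J_u=n^{-1}\sum_i\tilde x_i\tilde x_i'/u_i,\qquad B_u=n^{-1}\sum_is_i\tilde x_i\tilde x_i'/u_i^2 .$$
For a unit vector $e$, put $a=J^{-1}e$ and $b=J_u^{-1}e$. By Lemma A.5, uniformly in $e$,
$$\frac1n\sum_i\frac{s_i(a'\tilde x_i)(b'\tilde x_i)}{\bar v_iu_i}=a'\{J_u+\Delta(\bar v,u)\}b=e'J^{-1}e+o_P(1),$$
and $a'Ba=e'J^{-1}e+o_P(1)$. By the Cauchy–Schwarz inequality, the square of the left side of the display is at most $(a'Ba)(b'B_ub)$. Both factors are bounded away from zero and infinity, so
$$e'J^{-1}e\le(1+o_P(1))\,e'J_u^{-1}B_uJ_u^{-1}e .$$
Taking $e$ proportional to $\Sigma^{-1/2}c$ gives (ii). $\square$

### B.3 Proof of Theorem 4.3

By (2), $D_n\log^6n=o(n)$ when $t>6$. This proves the first assertion.

For the second, let $K_n=\lceil\epsilon_n^{-1/\alpha}\rceil$, so that $K_n^d\log^tn\asymp n\epsilon_n^2$. Consider two normal regression laws with bounded coefficients and variances in $I$. Their squared Hellinger distance, Kullback–Leibler divergence and second moment of the log likelihood ratio are each at most $C(|\beta-\beta'|^2+\|v-v'\|_\infty^2)$.

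By Lemma C.2, some spline in $S_{K_n}$ with bounded coefficients is within $C\epsilon_n$ of $f_0$. Consider the event that $T=0$, $\tilde K=K_n$, each $Z_j$ is within $\epsilon_n$ of the corresponding coefficient, and $|\beta-\beta_0|\le\epsilon_n$. Its prior probability is at least
$$\exp\{-CK_n^d(\log^tn+\log n)\}\ge e^{-C'n\epsilon_n^2}.$$
This is the prior mass condition of Theorem C.1, for a multiple of $\epsilon_n$.

As a sieve take the realizations with $T\le k_n$ and all $|a|,|b|\le n$, in which every spline draw has $\tilde K\le AK_n$ and $|Z_j|\le n$. By (1), its complement has probability at most $Ck_n\{\exp(-c_3A^dn\epsilon_n^2)+e^{-n}\}$ for large $n$, where $c_3>0$ does not depend on $A$. This is small enough when $A$ is large.

Use the covering argument of Lemma A.1, together with a net for the cube. The entropy of the sieve at scale $\epsilon_n$ is then $O(K_n^d\log^4n)=O(n\epsilon_n^2)$. Theorem C.1 gives the rate. $\square$

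### B.4 Proof of Theorem 4.4

(i) Since $\mathrm{KL}$ is bounded, replacing $\Pi$ by $\Pi^*$ changes $F_n$ by $o(1)$ uniformly. Fix $\eta>0$ and any sequence $s\in I^n$.

If $\Delta(\bar v,\bar v)=B-J>\eta$, then $J/B<1/(1+\eta\underline v)$. By (7) and (8), the probability of $\Delta(\bar v,\bar v)\le\eta$ must therefore stay bounded away from zero. By (10), (14) and Lemma A.4(i), for every large $n$ there is thus a realization for which
$$\nu\{v:\Delta(v,v)\le2\eta\}\ge\tfrac12,\qquad\sup_w|\langle U,w\rangle|\le n\sqrt r .$$
The difference $\mathrm{KL}(s,v)-R(v)/2$ does not depend on $v$. We obtain the nonrandom inequality
$$\int_{\Delta(v,v)\le2\eta}e^{-n\mathrm{KL}(s,v)}d\Pi^*\ge e^{-nF_n(s)-o(n)}.$$

Let $h>0$ satisfy $s+hx^2\in I^n$. We have $1/v_i-1/s_i\le(s_i-v_i)/v_i^2$ and $\Sigma\le1$. So on the domain of integration,
$$\mathrm{KL}(s+hx^2,v)-\mathrm{KL}(s,v)\le\frac h{2n}\sum_ix_i^2\Big(\frac1{v_i}-\frac1{s_i}\Big)+Ch^2\le h\eta+Ch^2 .$$
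Letting $\eta\downarrow0$ gives $\limsup_n\{F_n(s+hx^2)-F_n(s)\}\le Ch^2$.

Apply this with $h=\theta/m$ to the sequences $s+jhx^2$, $0\le j<m$. The sum of the bounds is $C\theta^2/m$, and $m$ is arbitrary.

(ii) The design satisfies (A1). By (2), the spline prior satisfies (A3) with $r_n\log n\to0$ when $t>3$. It remains to contradict the conclusion of (i).

Take $A=\lceil2\mu_1/\mu_2\rceil$, and $\theta$ and $e_0$ as in Lemma A.6. For $\delta>0$ put
$$K_n=\lfloor\delta n/\log^tn\rfloor,\qquad s_i=\Lambda(\mathcal E(K_nx_i)).$$
The spline $\mathcal E(K_nx)$ lies in $S_{K_n}$ and has bounded coefficients, by Lemma C.2. The event that $\tilde K=K_n$ and each $Z_j$ is within $1/n$ of the corresponding coefficient has probability at least $\exp(-\mu_1\delta n-o(n))$. Hence $F_n(s)\le\mu_1\delta+o(1)$.

On the other hand, $P(\tilde K>AK_n)\le\exp(-2\mu_1\delta n+o(n))$. On $\{\tilde K\le AK_n\}$, Lemma A.6 gives $\mathrm{KL}(s+\theta x^2,v)\ge c_4e_0$, where $c_4>0$ depends only on $I$. Choose $\delta$ with $2\mu_1\delta<c_4e_0$. Then $F_n(s+\theta x^2)\ge2\mu_1\delta-o(1)$, which is the required contradiction. $\square$

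## C Auxiliary theorems for this paper

**Theorem C.1 (Ghosal and van der Vaart, 2001)** *Let the observations be i.i.d. with density $p_0$, and let $\epsilon_n\to0$ with $n\epsilon_n^2\to\infty$. Suppose that there are constants $b_1,b_2>0$ and sets of densities $\mathcal P_n$ such that:*

- *the Hellinger entropy of $\mathcal P_n$ at scale $\epsilon_n$ is at most $b_1n\epsilon_n^2$;*
- *$\Pi(\mathcal P_n^c)\le e^{-(b_2+4)n\epsilon_n^2}$;*
- *$\Pi\{f:E_0\log(p_0/f)\le\epsilon_n^2,\ E_0\log^2(p_0/f)\le\epsilon_n^2\}\ge e^{-b_2n\epsilon_n^2}$.*

*Then, for large $M$, the posterior mass outside the Hellinger ball of radius $M\epsilon_n$ about $p_0$ tends to zero in probability.*

**Lemma C.2 (Schumaker, 2007, Chapter 12)** *Fix $d$ and $q$. If $f\in C^\alpha([0,1]^d)$ with $0<\alpha<q$, then $\inf_{W\in S_K}\|f-W\|_\infty\le C_fK^{-\alpha}$. Moreover, $\max_j|\theta_j|\le C\|\sum_j\theta_jB_j^K\|_\infty$, with $C$ independent of $K$.*
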